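# How Much Energy Can Online Ride-Hitching Save?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned aerial vehicle (UAV) can save energy by riding on trucks, but it must accept or reject each ride without knowing the later ones. We determine how much saving can be guaranteed. The route has $n$ unit edges, each ride covers one edge, and departures are spaced so that flying time is no obstacle. The UAV minimizes its flying distance and knows that the offline optimum flies at most $B$ edges. If $B\to\infty$ and $B=n^{o(1)}$, the largest fraction of the route that a randomized algorithm can save against an oblivious adversary is
$$\exp\Big(-\Big(\frac{3}{2\pi^2}+o(1)\Big)\frac{\ln^2B}{\ln n}\Big).$$
Online hitching thus passes from saving almost everything to saving almost nothing at $\ln B\asymp\sqrt{\ln n}$. We also determine the exponent up to a constant factor for all $1\le B<n$. For fixed $B$, the optimal flying distance is $(\kappa_B+o(1))n/\ln n$, where the constants $1,(1+\sqrt5)/2,\dots$ are those arising in Pemantle's min-plus tree. The algorithms need no advance notice, and the lower bounds hold for any common notice.

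**Keywords:** Ride-hitching · Energy efficiency · Online algorithm · Increasing subsequence

## 1 Introduction

The range of a delivery UAV is limited by its battery, and public trucks offer a cheap way to extend it. Li, Li, Duan and Lee [1] modelled this as an online problem on a line, in order to understand what hitching contributes to energy saving. They minimize travel time and give an offline algorithm, a deterministic lower bound and two online algorithms. Both of their online guarantees bound the online travel time by the time needed with no ride at all. This leaves a basic question open: *if the trucks could carry the UAV almost all the way, how far can an online UAV be sure of being carried?*

We answer this question for rides between consecutive stops. The difficulty is that a truck may appear beyond a stretch that no truck has yet served. Flying to it wastes energy if the stretch is served later, and waiting may lose the only convoy to the destination. A single uncovered edge already forces a deterministic UAV to fly half the route. We show that a randomized UAV can tolerate $\exp(o(\sqrt{\ln n}))$ uncovered edges while flying only $o(n)$, and no more than that.

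**Related works.** Two threads are relevant. *The first thread* is online transportation. Besides [1], the closest model is the $k$-taxi problem in which only empty travel is charged [2,3]. There every request must be served, whereas our rides are optional. Our hard instances repeat the "hook ride" idea of [1] at all length scales.

*The second thread* concerns increasing subsequences and random recursions. Online selection of an increasing subsequence is well studied for random inputs [4,5], as is the selection of other patterns [6]. Our problem is its adversarial version over a finite alphabet, for which we know of no comparable bounds. Our lower-bound certificate is a randomized, fractional form of the covering by non-increasing subsequences used in patience sorting [8]. The quadratic recurrence in our answer appears in Auffinger and Cable's analysis of Pemantle's min-plus tree [7]: their $b_{m+1}$ is our $2\kappa_m$. The constant $\pi^2/6$ and the comparison method of Section 3 come from that work. What is new here is that this recurrence gives the value of an online problem.

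The main contributions, all for the model of Section 2, are as follows.

- We find the optimal online saving, with sharp constants for fixed $B$ and for growing $B=n^{o(1)}$, and with the right order of the exponent for every $B$.
- We construct hard instances for all randomized algorithms. They are built from fair bets, which makes the online saving easy to bound.
- We give a matching algorithm, RESERVE, which occasionally withholds a random part of the offline flying budget.
- If trucks are slower than the UAV, we show that the condition for flying only $o(n)$ remains the same for arbitrary departure times.

Proofs are given in the Appendix.

## 2 Problem Formulation

The UAV travels from stop $0$ to stop $n$ and flies at speed $v_0$. Edge $y$ joins stops $y-1$ and $y$ and has unit length. In the notation of [1], ride $V_i=(r_i,t_i,y_i-1,y_i,v)$ is released at time $r_i$, departs at $t_i=r_i+\Delta t$, and covers edge $y_i$ at speed $v$. It must be accepted or rejected at time $r_i$.

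The objective is the flying distance $D$, which is proportional to the energy consumed. The *saving* is $n-D$. Proposition 1 of [1] expresses travel time as the maximum of a recharging term, affine in $D$, and a term set by the last ride. We study $D$ itself and impose no power constraint.

An instance is *sparse* if $t_1\ge n/v_0$ and $t_{i+1}-t_i\ge 1/v+n/v_0$. It is then described by the word $y_1y_2\cdots$ over $\{1,\dots,n\}$. A *crossing of cost $b$* of an interval of edges is an increasing subsequence containing all but $b$ letters of that interval. The offline flying distance OPT is the least cost of a crossing of the route.

**Table 1.** Notation.

| Notation | Meaning |
|---|---|
| $n$ | number of edges of the route |
| $B$ | known upper bound on OPT |
| $\sigma(n,B)$ | best guaranteed fraction of the route saved |
| $\Lambda,\ \lambda_i,\ Q_\Lambda$ | a profile, its increments and its quadratic form (Section 3) |
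| $\zeta$ | $\pi^2/6$ |

**Guaranteed saving.** In the *word game*, an algorithm sees the letters one at a time and irrevocably selects a strictly increasing subsequence. Let
$$\sigma(n,B)=\frac1n\ \sup_{\rm ALG}\ \inf_{\text{words with OPT}\le B}\mathbb E[\text{number of letters selected}],$$
where ALG may be randomized.

**Proposition 1.** *For every $\Delta t\ge0$, no online UAV can guarantee an expected saving above $\sigma(n,B)n$ on sparse instances with ${\rm OPT}\le B$. No deterministic UAV can guarantee more than $\lfloor n/(B+1)\rfloor$.*

Put $\kappa_0=0$, and for $m\ge1$ let $\kappa_m$ be the larger root of
$$\kappa_m^2-\kappa_m=\sum_{i=1}^{m-1}(\kappa_i-\kappa_{i-1})\kappa_{m-i}.\tag{1}$$
Thus $\kappa_1=1$, $\kappa_2=(1+\sqrt5)/2$ and $\kappa_3\approx2.077$.

**Theorem 1.**

*(a) For fixed $B\ge1$ and $n\to\infty$,*
$$1-\sigma(n,B)=\frac{\kappa_B+o(1)}{\ln n}.$$

*(b) If $B\to\infty$ and $\ln B=o(\ln n)$, then*
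$$\ln\frac1{\sigma(n,B)}=\Big(\frac3{2\pi^2}+o(1)\Big)\frac{\ln^2B}{\ln n}.$$

*(c) For all $1\le B<n$, we have $\ln(1/\sigma(n,B))=\Theta(\ln^2(B+1)/\ln n)$, with absolute constants.*

*For every $\Delta t\ge0$, the same estimates hold for the best fraction of the route that a UAV can guarantee to save, in expectation, on sparse instances with ${\rm OPT}\le B$.*

In particular, if $\ln B/\sqrt{\ln n}\to c\in[0,\infty]$, the fraction saved tends to $\exp(-3c^2/(2\pi^2))$.

## 3 Offline Budgets and a Quadratic Recurrence

Both halves of the proof follow all offline budgets $m=0,\dots,M$ at once while the route grows.

**Definition 1 (Profile).** A *profile* is a non-decreasing function $\Lambda$ on $\{0,\dots,M\}$ with $\Lambda(0)=0$. Write $\lambda_i=\Lambda(i)-\Lambda(i-1)$ and
$$Q_\Lambda(m)=\sum_{i=1}^m\lambda_i\big(\Lambda(m)-\Lambda(m-i)\big)=\sum_{i,j\le m,\ i+j>m}\lambda_i\lambda_j .$$

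Think of $\Lambda(m)$ as the fraction flown online when the offline budget is $m$. For both the adversary and the algorithm, multiplying the route length by $k$ will lower $\Lambda$ by about $Q_\Lambda\ln k$. Equation (1) says that $Q_\kappa=\kappa$, so $\kappa/\ln n$ is the self-similar solution of this evolution.

**Lemma 1.** *Let $m\ge2$, and let $f$ be non-decreasing and continuously differentiable on $[0,\ln m]$. Put $\lambda_1=0$ and $\lambda_i=f(\ln i)-f(\ln(i-1))$ for $i\ge2$. Suppose that $|f'(\ln m-w)-p|\le\delta pw$ for $0\le w\le\ln m$, where $\delta\le1$. Then*
$$Q_\Lambda(m)=p^2\big(\zeta+O(\delta+m^{-1}\ln^3m)\big).$$

**Lemma 2.** *The increments of $\kappa$ are positive and non-increasing, and $\kappa_m\sim\ln^2m/(4\zeta)=3\ln^2m/(2\pi^2)$.*

## 4 Lower Bounds on the Flying Distance

The adversary generates a random word together with a certificate that bounds the online saving.

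**Definition 2 (Scheme).** A *scheme* on an interval of edges is a finite random procedure. It keeps a mass $\mu(y)\ge0$ on each edge, initially zero, and may make the following moves:

- *deposit* or *discard* mass;
- *shift* mass to the left;
- *bet*, that is, replace $\mu$ by a finitely supported random vector with mean $\mu$;
- *release* a letter $y$, provided that $\mu(y)\ge1$.

Its *price* is the expected total deposit. This equals the expected final mass plus the expected total discard. An *$(N,m)$-scheme* is a scheme on $N$ edges whose word always has a crossing of cost at most $m$.

**Lemma 3.** *Every $(N,m)$-scheme has price at least $\sigma(N,m)N$.*

The next lemma lets us use a scheme without using up the mass that pays for it.

**Lemma 4 (Replay).** *Let $K$ be a large integer and $\rho>0$. Suppose there is a $(z,m)$-scheme of price at most $\rho z$. Let $I$ be an interval of $Kz$ edges, each with mass $\rho$. By moves inside $I$, one can release a crossing of $I$ of cost at most $Km$, and end with mass $\rho$ on every edge plus a surplus of at most $4K^{-1/10}\rho|I|$. The expected discard is at most $\exp(-K^{1/4})\rho|I|$.*

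For the main construction, fix $\rho>0$ and group the edges into *sites* of equal length. A site is *full* if each of its edges has mass $\rho$. Surplus mass is kept apart and is ignored when we call a site full or empty. We assume that any interval of full sites can be *swept*: this releases a crossing of cost at most $w$, leaves the interval full, and creates surplus of at most $\eta$ times its mass. For single-edge sites and $\rho=1$, releasing the letters in order is a sweep with $w=\eta=0$. Lemma 4 provides sweeps for other densities.

**Definition 3 (Family).** An *$(\ell,\Lambda,\gamma,\chi,s)$-family* consists of schemes $A_0,\dots,A_M$ on a *block* of $\ell$ sites. Measure lengths and masses relative to a full block. Scheme $A_m$ ends with a full prefix, an empty suffix of length $Y$ called the *hole*, and surplus at most $\chi$. Moreover:

1. If $Y>0$, the hole has a *label* $X\in\{1,\dots,m\}$, and a crossing of the whole block of cost at most $sX$ has been released.
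2. $\mathbb E[Y;X=x]=\lambda_x$ for $x\le m$, and $\Lambda(M)\le\gamma$.
3. Either $Y=0$ or $Y\ge\gamma$, and $\Pr(Y>0)\le10\gamma\ln(1/\gamma)$.

Holes lower the price, while labels bound what the offline UAV pays. To lengthen a family, we bet the mass that follows a hole on refilling it. If the bet is won, the hole is served again with a smaller budget.

**Lemma 5 (Growth).** *There are absolute constants $C,\gamma_0>0$ with the following property. Take an $(\ell,\Lambda,\gamma,\chi,s)$-family with $\gamma\le\gamma_0$ and $\chi\le\gamma^2$. Let $k$ be an integer such that $L=\ln k$ satisfies $2\ln(1/\gamma)\le L\le1/\gamma$. Let $\Lambda'$ be a profile such that, whenever $\Lambda'(m)>0$,*
$$\Lambda'(m)\le\Lambda(m)-LQ_\Lambda(m)-C\big(\gamma^2\ln(1/\gamma)+\gamma^3L^2\big).\tag{2}$$
*Then, for every $\gamma'\in[\gamma/2,\gamma]$ with $\Lambda'(M)\le\gamma'$, there is a $(k\ell,\Lambda',\gamma',\chi+C\eta L,s+CwL^2/\gamma)$-family. Its schemes execute at most two old schemes on each old block and make further sweeps of total length at most $CkL$ old blocks. They discard mass nowhere else.*

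Iterating Lemma 5 suffices when $B$ is small. For larger $B$ we alternate it with Lemma 4, so that savings lost at different scales multiply.

**Theorem 2.**

*(a) Uniformly for $1\le B\le\exp((\ln n)^{1/50})$, we have $1-\sigma(n,B)\ge(1-o(1))\kappa_B/\ln n$.*

*(b) For every $\varepsilon\in(0,1/10]$ there is $\theta_0>0$ such that, for $0<\theta\le\theta_0$ and all $1\le B<n$,*
$$\ln\frac1{\sigma(n,B)}\ge\theta\ln B-(\zeta+2\varepsilon)\theta^2\ln n-4\theta\ln^6\frac1\theta .$$

## 5 Online Algorithms with Worst-Case Analysis

We want to treat a block of edges as a single edge, so we allow rides to take time.

In a *timed line*, edge $i$ has an *arrival function* $\varphi_i$. It is non-decreasing, takes finitely many values (possibly $\infty$), and satisfies $\varphi_i(s)>s$. A traveller who reaches stop $i-1$ at time $s$ is carried to stop $i$ at time $\varphi_i(s)$, unless it has flown on. Flights are forward and instantaneous. At time $t$, an online traveller knows all values $\varphi_i(s)\le t$. A word gives a timed line in which $\varphi_i(s)$ is the first position after $s$ that holds letter $i$.

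An *itinerary* flies a fixed set of edges and is carried over the others. Its cost is the number of edges flown. On $z>m$ edges, let $\Phi_m(s)$ be the earliest finishing time of an itinerary of cost at most $m$ started at time $s$. This is again an arrival function.

An online algorithm has *loss $\epsilon$ for $(z,m)$* if the following holds whenever it is started at a time $s$ with $\Phi_m(s)<\infty$: by time $\Phi_m(s)$, it has been carried over at least $(1-\epsilon)z$ edges in expectation. The guarantee then also holds for smaller budgets.

### 5.1 CATCHUP Algorithm and Composition

CATCHUP handles budget one and has a parameter $\theta\in(0,1)$. Consider the first time at which an itinerary of cost at most one reaches stop $i$. If the traveller is then at a stop $x<i$, it flies to $i$ with probability $\theta/(i-x)$.

**Lemma 6.**

*(a) CATCHUP has loss $\theta+z^{-\theta}$ for $(z,1)$.*

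*(b) Losses $\epsilon_1$ for $(z_1,m_1)$ and $\epsilon_2$ for $(z_2,m_2)$ give loss $1-(1-\epsilon_1)(1-\epsilon_2)$ for $(z_1z_2,(m_1+1)(m_2+1)-1)$.*

*(c) Loss $\epsilon$ for $(z,m)$ gives loss $1-(1-z/n)(1-\epsilon)$ for $(n,m)$, for every $n\ge z$.*

### 5.2 RESERVE Algorithm

Composition gives every block the same budget, even when the offline UAV has already spent part of its own. RESERVE takes this spending into account and also anticipates later spending.

Suppose that for each $b\le M<z$ we have an algorithm with loss $\Lambda(b)$ for $(z,b)$, where $\Lambda$ is a profile with non-increasing increments. Divide a line of $kKz$ edges into $k$ *sections*, each made of $K$ blocks of $z$ edges. Fix $m\le M$ and put $p=\Lambda(M)\ln k$.

Let $u_i(t)$ be $m$ minus the least cost of an itinerary finishing section $i$ by time $t$, with $u_0=m$. Let $\tau_i$ be the first time at which $u_i\ge0$, with $\tau_0$ the starting time. Define
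$${\rm post}(u,\xi)=\max\{x\in\{0,\dots,u\}:\Lambda(u)-\Lambda(u-x)\le\xi\}.$$
This is non-decreasing in $u$, because $\Lambda$ is concave. RESERVE works as follows.

1. *Tests.* Independently for each section $i$, draw a test $(j_i,\xi_i)\in\{K,\dots,k-i\}\times[0,\Lambda(m))$ with density $(1-2p)/j_i$. With the remaining probability, which is at least $1-p$, the section has no test.
2. *Budgets.* Do not enter section $i$ before $\tau_{i-1}$. Call the section *punctual* if it is entered at that time. Its budget at time $t$ is ${\rm post}(u_{i-1}(t),\xi_i)$ if it is punctual and has a test, and $u_{i-1}(t)$ otherwise.
3. *Blocks.* On entering a block at time $s$ with budget $b$, run the algorithm for $(z,b)$. Fly to the end of the block at its time $\Phi_b(s)$, or as soon as the budget rises.
4. *Deadlines.* At time $\tau_{i+j_i}$, if $i$ is still the last punctual section and section $i+j_i$ is unfinished, fly to the end of section $i+j_i$.

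**Lemma 7.** *If $K\ge2$, $k\ge3K$ and $p\le1/3$, then RESERVE has loss*
$$\Lambda(m)-(1-3p)\Big(\ln\frac kK-1\Big)Q_\Lambda(m)+\frac{m+1}K$$
*for $(kKz,m)$.*

**Theorem 3.** *For fixed $B$, there is an algorithm with loss $(\kappa_B+o(1))/\ln n$ for $(n,B)$. If $B\to\infty$ and $\ln B=o(\ln n)$, there is one with loss*
$$1-\exp\Big(-\Big(\frac3{2\pi^2}+o(1)\Big)\frac{\ln^2B}{\ln n}\Big).$$

**Proposition 2.** *For every $\Delta t\ge0$, an algorithm with loss $\epsilon$ for $(n,B)$ gives a UAV with expected flying distance at most $\epsilon n$ on sparse instances with ${\rm OPT}\le B$. If $v<v_0$, it gives expected flying distance at most $3\epsilon n\,v_0/(v_0-v)$ for arbitrary departure times.*

Together with Theorems 1 and 3, this settles the threshold without sparsity. For fixed $v<v_0$ and arbitrary departure times, expected flying distance $o(n)$ can be guaranteed if and only if $\ln B=o(\sqrt{\ln n})$.

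## 6 Concluding Remarks

For unit rides on sparse instances, we have determined how the online energy saving depends on the offline flying distance. Randomization is essential, while a common advance notice changes none of the asymptotic bounds when rides must be accepted on release. The same results apply to online selection of an increasing subsequence from an adversarial word that contains a nearly complete one.

Two constants remain open: the one in the exponent when $B=n^c$ for fixed $c>0$, and the sharp constant for arbitrary departure times. It would also be interesting to treat long rides that can be boarded only at their origin.

## Appendix

## A Proof of Proposition 1

Present a word with equally spaced departures. An accepted ride can be the first traversal of its edge only if its letter exceeds all letters accepted before it. These letters form an increasing subsequence selected online, and every other edge is flown at least once. This proves the first claim.

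For the second, let $x$ be the last letter selected by a deterministic algorithm, initially $0$. While $n-x>B$, offer $x+B+1,x+B+2,\dots,n$ until some letter $y$ is selected. Then offer $x+1,\dots,y$ and repeat. Stop if no letter is selected. The resulting word has a crossing of cost at most $B$, and each selection advances $x$ by at least $B+1$. ∎

## B Proofs of Lemmas 1 and 2

**Lemma 1.** For $i\ge2$ we have $\lambda_i=\int_{i-1}^if'(\ln u)\,du/u$. Hence $Q_\Lambda(m)$ is the integral of $f'(\ln u)f'(\ln u')/(uu')$ over the points of $[1,m]^2$ with $\lceil u\rceil+\lceil u'\rceil>m$.

This region lies between $\{u+u'>m\}$ and $\{u+u'>m-1\}$. Since $f'=O(p\ln m)$, the strip between the two contributes $O(p^2m^{-1}\ln^3m)$. Substitute $u=mx$ and $u'=mx'$, so that $f'(\ln u)=p(1+O(\delta\ln(1/x)))$. We have
$$\iint_{x,x'\le1,\ x+x'>1}\frac{dx\,dx'}{xx'}=\int_0^1\frac{-\ln(1-x)}x\,dx=\zeta .$$
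The part with $\min(x,x')<1/m$ is $O(1/m)$. The integral stays finite when factors $\ln(1/x)$ and $\ln(1/x')$ are inserted, which gives the error $O(\delta p^2)$. ∎

**Lemma 2.** Let $\lambda_i$ be the increments of $\kappa$. The right side of (1) is $S_m=\sum_{i+j\le m}\lambda_i\lambda_j$, so positivity follows by induction. Put $C_m=\sum_{i+j=m}\lambda_i\lambda_j$. Differencing (1) gives
$$C_m=\lambda_m(2\kappa_m-\lambda_m-1),\qquad C_{m+1}=\lambda_{m+1}(2\kappa_m+\lambda_{m+1}-1).$$
If $\lambda_1\ge\dots\ge\lambda_m$, then
$$C_{m+1}-C_m=\lambda_1\lambda_m-\sum_{i=1}^{m-1}\lambda_i(\lambda_{m-i}-\lambda_{m-i+1})\le\lambda_m^2 .$$
Thus $C_{m+1}\le\lambda_m(2\kappa_m-1)$, which gives $\lambda_{m+1}\le\lambda_m$.

For any profile, $Q_\Lambda(m)=\Lambda(m)^2-S_m(\Lambda)$. The bilinear form $\sum_i\lambda_i\Lambda'(m-i)$ is symmetric in $\Lambda,\Lambda'$ and increasing in $\Lambda'$. Therefore $S_m(\Lambda)$ is increasing in $\Lambda(1),\dots,\Lambda(m-1)$ among profiles.

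*Upper bound.* Let $A>1/(4\zeta)$ and $\Lambda(m)=A(\ln m+c)^2$ for $m\ge1$, with $c\ge1$. Dropping $\lambda_1$ and applying Lemma 1 gives $Q_\Lambda(m)\ge\Lambda(m)$ for $m\ge m_0$, where $m_0$ does not depend on $c$. Choose $c$ so that $\Lambda\ge\kappa$ up to $m_0$. For larger $m$, induction gives $\Lambda(m)^2-\Lambda(m)\ge S_m(\Lambda)\ge S_m(\kappa)$, so $\Lambda(m)\ge\kappa_m$.

*Lower bound.* Let $A<1/(4\zeta)$ and $\Lambda(m)=A\max(\ln m-c,0)^2$. For $m>e^c$, the increments up to $m$ are at most those of $p\ln i$, where $p=2A(\ln m-c)$. If $c$ is large, Lemma 1 gives $Q_\Lambda(m)\le\Lambda(m)$ for all $m$. The same induction gives $\Lambda\le\kappa$. ∎

## C Proofs of Lemmas 3 and 4

**Lemma 3.** Let $x$ be the last selected letter. Consider the sum of the number of selected letters, the mass to the right of $x$, and the conditional expectation of all remaining deposits. No move increases this sum in expectation. Selecting $y$ adds one to the first term and removes at least $\mu(y)\ge1$ from the second. The sum starts at the price, which therefore bounds the expected number of selections. ∎

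**Prepaying.** Suppose part of a scheme makes expected deposits $c$, all at or to the left of an edge holding a fund $q\le c$. Keep the fund equal to $q/c$ times the conditional expectation of the remaining deposits, by including it in each bet. It then pays a fraction $q/c$ of every deposit through shifts, and is exactly used up.

**Lemma 4.** Put $c=\rho z$ and $H=K^{1/4}$. Omit the discards of the given scheme, raise its price to exactly $c$, and prepay it. Its total mass is then a martingale starting at $c$.

We stop this martingale at $Hc$. At any bet, pool the outcomes of total mass at least $Hc$ with a common fraction of the other outcomes, so that the pooled mean has total mass exactly $Hc$. Replace the pool by its mean, and declare failure if it occurs. Call the resulting procedure an *attempt*. It ends with mass $R\in[0,Hc]$, where $\mathbb ER=c$, and fails with probability at most $1/H$. A successful attempt releases a crossing of cost at most $m$.

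Split $I$ into intervals $I_1,\dots,I_K$ of $z$ edges. From left to right, repeat attempts on each until one succeeds, leaving their final masses aside. For $b<K$, the first attempt on $I_b$ is funded by the original mass of $I_{b+1}$. All other attempts are funded by deposits. If $4K^{3/4}$ failures occur, finish with unstopped executions.

Call the outcome *bad* if this happens, or if some partial sum of the variables $R-c$ exceeds $K^{9/10}c$ in absolute value. There are at most $2K$ attempts. By the maximal form of Azuma's inequality, a bad outcome has probability at most $3\exp(-K^{3/10}/4)$. In that case, discard everything and deposit the original mass. The expected discard is at most $O(KHc)$ times this probability, which is within the stated bound.

Otherwise, every union $I_b\cup\dots\cup I_K$ has mass at least $(K-b+1-2K^{9/10})c$. Deposit $(1+2K^{9/10})c$ on the last edge. Every suffix of $I$ now has at least its original mass, so shifts restore mass $\rho$ on each edge. The surplus is at most $(2+4K^{3/4}+3K^{9/10})c\le4K^{9/10}c$. ∎

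## D Proof of Lemma 5

Lengths and masses are measured in old blocks. Write $\Gamma=\ln(1/\gamma)$ and fix a budget $m$. We construct the new scheme for $m$ on $k$ old blocks.

**Operations.** To *fill* a block is to make it full by a deposit. To *run* $A_x$ on a block is to execute it there. On the last $\lceil\gamma k\rceil$ blocks, every run is replaced by a fill and is not counted as a run.

Suppose a hole of length $d$ is followed by $b$ full blocks. Let $h$ be some surplus lying in those blocks, and let $q\ge h$. A *wager* stakes the blocks and the surplus, and is won with probability
$$\omega=\frac{b+h}{b+q}.$$
After a win, the blocks are full and a fund $q$ lies on the last edge of the hole. After a loss, the stake is gone and the hole has length $d+b$. A wager consists of legal moves: shift the surplus and a fraction $1-\omega$ of the blocks' mass to the hole's last edge, and then multiply the stake by $1/\omega$ or by $0$.

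To *repair* a hole, fill the next $\lceil d\rceil$ blocks and wager with $h=0$ and $q=d$. Repeat until a win, after which the fund makes the hole full. At a right boundary, use a shorter last stretch and stop. During a repair, the length of the hole, taken as zero after a win, is a martingale.

**Construction.**

1. Run $A_m$ on successive blocks until a hole appears. Call it *primary*, and let $X$ be its label.
2. Let $d$ be its current length. Run $A_{m-X}$ on the following blocks, repairing every new hole, until at least $\lceil\gamma d\rceil$ full blocks follow the primary hole or no block remains. Wager these blocks and the surplus of these runs, with $q$ as defined below. After a loss, repeat Step 2 if blocks remain.
3. After a win, *revisit* the hole. Fill its first block and run $A_{X-1}$ on the others, repairing new holes within the old hole's boundary. If a hole remains at that boundary, continue its repair beyond it, first staking the blocks just won. Then return to Step 1 at the first unvisited block.

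Holes created in Steps 2 and 3 are *secondary*. If a repair in Step 2 loses its wager at block $k$, fill the primary hole and add $X$ to the secondary hole's label. The procedure thus ends with at most one hole, which is a suffix and has label at most $m$.

In Step 2, let $q$ be $d$ minus the expected length of the hole that the revisit would leave at its boundary. By the martingale property,
$$d-q=\Lambda(X-1)\,\mathbb E[\text{number of runs in the revisit}]\le\gamma d.\tag{3}$$
The revisit creates expected mass at least $q$, so the fund can be used up by prepaying. The wager is legal because $d\ge\gamma$ gives $h\le\chi\lceil\gamma d\rceil\le2\gamma d\le q$. The expected change of the primary length at this wager is
$$b-\omega(d+b)=-h-\omega(d-q)\le0.\tag{4}$$
Hence every hole of initial length $Y$ satisfies
$$\Pr(\text{its length ever reaches }D\mid Y)\le Y/D.\tag{5}$$

**Sweeps and crossings.** We *certify* a block whenever a run or fill leaves it full. After a win, the blocks of the former hole and then the staked blocks are certified from left to right; in Step 3 this happens as the revisit passes them. On certifying a block, we sweep every dyadic interval of full blocks that ends with it.

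A block is certified at most four times: on its first visit, after a Step 2 repair, after a primary win, and after a Step 3 repair. The sweeps therefore have total length $O(kL)$.

Consider the full stretch just behind the current position when a run starts or a wager is made. Its blocks were last certified from left to right, and after the crossing of any hole behind it. Its dyadic decomposition thus gives a crossing made of $O(L)$ sweeps in the correct time order.

A primary hole loses $O(L/\gamma)$ wagers, and a repair loses $O(L)$. So if a hole remains at the end, the new block has a crossing made of $O(L^2/\gamma)$ sweeps and one or two old crossings, whose labels sum to the final label. This proves condition 1 of Definition 3.

Each block retains the surplus of at most one run, since a block is run again only after its earlier surplus has been staked. The new relative surplus is thus at most $\chi+O(\eta L)$.

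A final hole covers the last $\lceil\gamma k\rceil$ blocks. By (5), one exists with probability at most $2\gamma\sum_{\gamma k\le D\le k}1/D\le3\gamma\Gamma$. This proves condition 3.

**Counting runs.** Let $N_0$ be the expected number of runs in Step 1. Let $N_x$ and $R_x$ be the expected numbers of runs in Steps 2 and 3 under primary label $x$. Put $E=k(\gamma\Gamma+\gamma^2L^2)$.

The $j$th block after the first block of a primary hole is run in Step 2 only if $j\le(1+\gamma)d+1$ at that moment. By (5), a hole of initial length $Y$ causes at most $1+(1+\gamma)Y(L+1)$ such runs in expectation. Conditions 2 and 3 give
$$N_x\le kL\lambda_x+\delta_x,\qquad \delta_x\ge0,\qquad\sum_x\delta_x=O(k\gamma\Gamma).\tag{6}$$

Similarly, a repair fills its $j$th block only if $j\le2d+1$. Each run in Step 2 or 3 therefore causes $O(\gamma L)$ repair fills in expectation. Every block run in Step 3 was run or filled by a repair in Step 2, so $\sum_x(N_x+R_x)=O(k\gamma L)$. The expected number of fills in repairs and in the last $\lceil\gamma k\rceil$ blocks is thus $O(E)$. Consequently,
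$$N_0+\sum_xN_x\ge k-O(E).\tag{7}$$

We next show that
$$\sum_x\max(N_x-R_x,0)=O(E).\tag{8}$$
A block run in Step 2 is run again in Step 3, except in three cases.

*Case 1. A repair covers it in Step 3.* This contributes $O(E)$.

*Case 2. Its primary hole never wins.* There are at most $(1+\gamma)d+1$ such runs, where $d$ is the hole's last length. By (4), $\mathbb E[d;\text{no win}\mid Y]\le Y$. The total contribution is $O(k\gamma\Gamma)$.

*Case 3. It is staked in a winning primary wager.* The first wager of a hole contains at most one run, so first wagers contribute $O(k\gamma\Gamma)$. A later wager has $d\ge1$. If it contains $a$ runs and $a'$ fills, then $a\le\gamma d+1$ and $\omega\le3(a+a')/d$. Hence
$$a\omega\le3a(\gamma+1/d)+6a'.$$
The terms $a\gamma$ and $a'$ sum to $O(E)$ in expectation. By (5), the $j$th block, for $j\ge2$, contributes $O(Y/j^2)$ to the expected sum of the terms $a/d$. These terms total $O(k\gamma)$, which proves (8).

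**The new profile.** Fix $m'\le m$. Let $W$ be the expected length of the final hole on the event that its label is at most $m'$.

We first bound the primary length filled at the very end. By (4), the current primary hole has expected length at most $\gamma k$ when block $i$ is first visited. A run there produces a hole surviving to the end with conditional probability at most $\gamma/(k-i)$. Summing over $i\le k-\gamma k$ bounds the expected length filled by $O(k\gamma^2\Gamma)$.

Apart from this, (3) and (4) show that primary holes with label $x$ have expected final length at least $N_0\lambda_x-\chi N_x-R_x\Lambda(x-1)$. Repairs preserve expected length. So secondary holes from Step 2 contribute $N_x\Lambda(m'-x)$ to $W$ for each $x\le m'$, and those from Step 3 contribute $R_x\Lambda(\min(m',x-1))$ for every $x$.

The terms with $R_x$ cancel for $x\le m'$. Using (7) and (8), and then (6), we obtain
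$$\begin{aligned}
W&\ge N_0\Lambda(m')+\sum_{x\le m'}N_x\Lambda(m'-x)+\sum_{x>m'}R_x\Lambda(m')-O(\gamma E)\\
&\ge k\Lambda(m')-\sum_{x\le m'}N_x\big(\Lambda(m')-\Lambda(m'-x)\big)-O(\gamma E)\\
&\ge k\big(\Lambda(m')-LQ_\Lambda(m')\big)-O(\gamma E).
\end{aligned}$$
By (2), $W/k\ge\Lambda'(m')$ for every $m'\le m$.

**Thinning.** The expected relative hole lengths form a measure on the labels whose distribution function dominates $\Lambda'$. Keep its lowest-labelled part of total mass $\Lambda'(m)$, and transport that part upward to the increments of $\Lambda'$. This is done by randomly raising the final label or filling the final hole, with probabilities depending only on the label. Condition 2 now holds exactly, and the other conditions are preserved. ∎

## E Proof of Theorem 2

**Part (a).** Use single-edge sites with $\rho=1$ and $w=\eta=0$, and let $M=B$. Fix $\varepsilon>0$ and put
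$$k=\lceil\exp((\ln n)^{1/4})\rceil,\quad L=\ln k,\quad t_j=\sqrt{\ln n}+(1+\varepsilon)jL,\quad\gamma_j=\kappa_B/t_j .$$
On one edge, let $A_m$ leave a hole with label $x\le m$ with probability $(\kappa_x-\kappa_{x-1})/t_0$, and fill the edge otherwise. This is a $(1,\kappa/t_0,\gamma_0,0,1)$-family.

By Lemma 2, $\kappa_B=O((\ln n)^{1/25})$. While $t_j=O(\ln n)$, the error term in (2) is therefore $o(L/t_j^2)$. Since $Q_\kappa=\kappa$ and
$$\frac{\kappa_m}{t_{j+1}}\le\frac{\kappa_m}{t_j}-\frac{L\kappa_m}{t_j^2}-\frac{\varepsilon L}{2t_j^2}\qquad(m\ge1),$$
Lemma 5 gives a $(k^j,\kappa/t_j,\gamma_j,0,1)$-family for each such $j$.

Take the least $j$ with $N=k^j\ge kn$, so that $t_j=(1+\varepsilon+o(1))\ln n$. Execute $A_B$, and sweep everything if no hole remains. Nothing is discarded, so this is an $(N,B)$-scheme of price $N(1-\kappa_B/t_j)$.

Finally, $\sigma(N,B)\ge(1-1/k)\sigma(n,B)$. Indeed, cut the long route into intervals of $n$ edges, and run an algorithm for $n$ edges on each in turn until it has seen a crossing of cost at most $B$. Lemma 3 now proves part (a), as $\varepsilon$ is arbitrary.

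**Part (b).** Put $Z=\zeta+\varepsilon$ and
$$T=\ln^2\tfrac1\theta,\quad k=\lceil\exp(\ln^6\tfrac1\theta)\rceil,\quad L=\ln k,\quad K=\lceil\theta^{-40}\rceil,\quad\gamma=102\theta T.$$
Asymptotic notation below refers to $\theta\to0$ and is uniform in $N$ and $m$. We prove by induction on $N$ that for every $m\ge1$ there is an $(N,m)$-scheme of price at most $Ne^{-G(N,m)}$, where
$$G(N,m)=\theta\ln m-(Z+\varepsilon)\theta^2\ln N-3\theta L .$$
Lemma 3 then gives the claim.

If $G\le0$, deposit one unit on each edge and release all letters. If $N\le m$, release nothing. We may thus assume $N>m>k^3$. Define
$$m_0=\lfloor me^{-100T}\rfloor,\qquad M=\lfloor e^{(100-\varepsilon/2)T}\rfloor,\qquad\rho=e^{-G(N,m_0)},$$
$$J_1=\lceil T/(\theta L)\rceil,\qquad J=\min(J_1,\lfloor\log_kN\rfloor-1),\qquad z=\lfloor N/(Kk^J)\rfloor .$$
Then $m_0\ge k^2$ and $z\ge\lfloor k/K\rfloor$. Use $k^J$ sites of $Kz$ edges each, leaving at most $N/z$ edges at the end.

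*Sweeps.* By induction, every length $N'<N$ has an $(N',m_0)$-scheme of price at most $\rho N'$. Lemma 4 gives sweeps of all intervals of sites, with $w=Km_0$ and $\eta=4\theta^4$.

*One site.* Put $\rho_0=\rho$ and $\rho_x=\rho\exp(-\theta(\ln x+(Z+\varepsilon)T))$ for $1\le x\le M$. For each such $x$ there is a $(z,xm_0)$-scheme of price at most $\rho_xz$. If $J=J_1$, this follows by induction from $\ln(N/z)\ge T/\theta$. If $J<J_1$, then $z<k^2\le m_0$ and the price can be zero.

Define $A_r$ on one site as follows. Deposit $\rho_r$ on every edge. For $x=r,r-1,\dots,1$, do two things:

- If $x=r$ or $x$ is a power of two, apply Lemma 4 with density $\rho_x$ and budget $xm_0$.
- Bet the density up to $\rho_{x-1}$ or down to zero. In the latter case, stop with a hole labelled $x$.

A hole with label $x$ has a crossing of cost at most $2Km_0x$, and the surplus is $O(\eta T)$. For $1\le x\le r$, the probability of a hole with label at most $x$ is
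$$\frac{\rho_r}{\rho}\Big(\frac\rho{\rho_x}-1\Big)\ge\theta\big(\ln x+(Z+\varepsilon)T-1\big).\tag{9}$$

*Growth.* For $0\le y\le\ln M$ and $0\le t\le T+1$, let
$$f(y,t)=\ln M+(Z+\varepsilon)T-1-\frac{(\ln M+2ZT-y)^2}{4Z(2T-t)} .$$
For $0\le j\le J$ and $1\le x\le M$, put $\Lambda_j(x)=\theta\max(f(\ln x,j\theta L),0)$. These profiles are at most $\gamma$. The inequality $u^2/(8ZT)\ge u-2ZT$ gives $f(y,0)\le y+(Z+\varepsilon)T-1$. So (9), with the thinning step of Appendix D, gives a one-site family with profile $\Lambda_0$.

Direct calculation shows that $f_t=-Zf_y^2$, that $f_y\ge1/2$ is increasing in $t$, and that $|f_{yy}|\le1/T$. Also, $f>0$ implies $y>50T$. Taking the positive part only reduces increments. Hence, wherever $\Lambda_{j+1}(x)>0$, Lemma 1 gives
$$LQ_{\Lambda_j}(x)\le(\zeta+o(1))\theta^2Lf_y^2,\qquad\text{while}\qquad\Lambda_j(x)-\Lambda_{j+1}(x)\ge Z\theta^2Lf_y^2,$$
with $f_y$ evaluated at $(\ln x,j\theta L)$. The error term in (2) is $O(\theta^2\ln^5(1/\theta))=o(\theta^2L)$, so (2) holds.

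Apply Lemma 5 a total of $J$ times. Throughout, $\chi=O(\eta(T+J_1L))\le\gamma^2$. At the end,
$$s\le\theta^{-43}m_0,\qquad\Lambda_J(M)\ge\theta(\ln M+\varepsilon T-5).$$

*The scheme.* Execute the final $A_M$, and sweep all sites if no hole remains. On the leftover edges, use the inductive scheme with budget $m_0$. The word has a crossing of cost at most
$$sM+m_0\le2\theta^{-43}e^{-\varepsilon T/2}m\le m.$$

All applications of Lemma 4 in this construction have total length $O(2^JLN)$. Their expected discard is $O(2^JL\exp(-\theta^{-10}))\rho N=o(\theta)\rho N$. The surplus and the leftover edges also cost $o(\theta)\rho N$. The price is therefore at most
$$\rho N\big(1-\theta(\ln M+\varepsilon T-6)\big)\le\rho Ne^{-\theta(100T+1)}\le Ne^{-G(N,m)},$$
since $m/m_0\le e^{100T+1}$. ∎

## F Proofs of Lemmas 6 and 7

**Lemma 6.** (a) The expected distance flown is at most $\theta z$. Let $a_i$ and $a'_i$ be the earliest arrival times at stop $i$ with costs zero and at most one. Then $a'_i=\min(a_{i-1},\varphi_i(a'_{i-1}))$. Let $h$ be the last index with $a'_h=a_{h-1}$, and put $D=z-h+1$.

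The traveller reaches stop $h-1$ by time $a'_h$. If it reaches some stop $i\ge h$ by time $a'_i$, monotonicity shows that it finishes by time $a'_z$. It fails to do so with probability at most $\prod_{d=1}^D(1-\theta/d)\le D^{-\theta}$, and then at most $D$ edges remain. The expected number of remaining edges is thus at most $z^{1-\theta}$.

(b) View blocks of $z_1$ edges as edges with arrival functions $\Phi_{m_1}$, and run the second algorithm on them. While it waits at a block, run an independent copy of the first algorithm inside that block. Fly forward whenever the outer algorithm moves.

An itinerary of cost less than $(m_1+1)(m_2+1)$ exceeds cost $m_1$ in at most $m_2$ blocks, so the outer guarantee applies. Condition on the outer random choices. Each block over which the outer algorithm is carried then yields at least $(1-\epsilon_1)z_1$ carried edges in expectation.

(c) Run the algorithm on $\lfloor n/z\rfloor$ blocks in turn, leaving each at its time $\Phi_m$. ∎

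**Lemma 7.** Assume $\tau_k<\infty$. Let $P$ be an itinerary of cost at most $m$ through some initial sections, with unspent budget $c_i$ after section $i$. Put $g_i(P)=\Lambda(c_{i-1})-\Lambda(c_i)$.

*Claim.* Suppose section $i$ is punctual and has either no test or $\xi_i\ge g_i(P)$. Then RESERVE finishes section $i$ no later than $P$, and likewise each following section of $P$ before the next punctual one.

To see this, suppose $P$ enters one of these sections at time $t$, no earlier than RESERVE. The section's budget at time $t$ is at least the cost of $P$ in it. For a tested section, this uses $u_{i-1}(t)\ge c_{i-1}$ and the monotonicity of post. Now proceed block by block. If RESERVE enters a block with at least that budget, it leaves no later than $P$, by the monotonicity of $\Phi$. Otherwise its budget rises by time $t$, and it leaves by then. This proves the claim.

Let $P_l$ be an itinerary of cost at most $m$ finishing section $l$ at time $\tau_l$. Let $P'_l$ be a cheapest itinerary finishing section $l-1$ by time $\tau_l$. Both are independent of the random choices. Telescoping gives
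$$\sum_ig_i(P_l)\le\Lambda(m),\qquad\sum_ig_i(P'_l)=\beta_l:=\Lambda(m)-\Lambda(u_{l-1}(\tau_l)).$$

*Punctuality.* If section $l$ is not punctual, the last punctual section $i<l$ has a test with $\xi_i<g_i(P_{l-1})$. This has probability at most $\ln k\sum_ig_i(P_{l-1})\le p$. The event does not depend on the test of section $l$.

*Deadlines.* A deadline from $i$ to $l=i+j$ causes a flight only if $\xi_i<g_i(P_l)$. The flight covers part of section $l$. It covers up to $j$ further sections only if $\xi_i<g_i(P'_l)$. Since $j\ge K$, the expected total length of these flights, measured in sections, is at most
$$\sum_l\Big(\frac{\Lambda(m)}K+(1-2p)\beta_l\Big).\tag{10}$$

*Other losses.* The budget of a section rises at most $m$ times, which loses at most $m/K$ of the section. Given the tests, every uninterrupted block loses an expected fraction at most $\Lambda(b)\le\Lambda(m)$, where $b$ is its budget. This bound improves in two cases.

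If section $l$ is punctual and untested, the claim shows that it is finished by time $\tau_l$. Its budgets are then at most $u_{l-1}(\tau_l)$, which improves the bound by $\beta_l$. This happens with probability at least $(1-p)^2\ge1-2p$, so it cancels the second term of (10).

If section $l$ is punctual and tested, its budgets are at most ${\rm post}(m,\xi_l)$. The set of $\xi\in[0,\Lambda(m))$ with ${\rm post}(m,\xi)=m-x$ has length $\lambda_x$. Therefore
$$\int_0^{\Lambda(m)}\big(\Lambda(m)-\Lambda({\rm post}(m,\xi))\big)\,d\xi=Q_\Lambda(m).$$
Averaged over the sections, the improvement is at least
$$(1-p)(1-2p)Q_\Lambda(m)\cdot\frac1k\sum_{l=1}^k\sum_{j=K}^{k-l}\frac1j\ \ge\ (1-3p)Q_\Lambda(m)\Big(\ln\frac kK-1\Big).$$
Adding the terms and using $\Lambda(m)\le1$ proves the lemma. ∎

## G Proofs of Theorem 3 and Proposition 2

**Theorem 3.** Fix $M$ and $\varepsilon\in(0,1)$. By Lemma 6, there are algorithms for $(z,M)$ whose loss tends to zero as $z\to\infty$. Budget zero has loss zero. So for any $t_0$ there is $z_0$ at which every budget $m\le M$ has loss $\kappa_m/t_0$.

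Suppose loss $\kappa/t_j$ is attained at length $z_j$. By Lemma 2, this profile is concave. Apply Lemma 7 with $K=\lceil t_j^2\rceil$ and $k=\lceil e^{\sqrt{t_j}}\rceil$. If $t_0$ is large enough, the loss at length $z_{j+1}=kKz_j$ is at most
$$\frac{\kappa_m}{t_j}-(1-\varepsilon)\frac{\kappa_m\ln(kK)}{t_j^2}\le\frac{\kappa_m}{t_{j+1}},\qquad t_{j+1}=t_j+(1-\varepsilon)\ln(kK),$$
for $1\le m\le M$.

For $z_{j+1}\le n<z_{j+2}$, we have $t_j=(1-\varepsilon+o(1))\ln n$ and $z_j/n=o(1/\ln n)$. Lemma 6(c) proves the first claim, as $\varepsilon$ is arbitrary.

For the second claim, fix $M$ and put $d=\lceil\ln(B+1)/\ln(M+1)\rceil$ and $z=\lfloor n^{1/(d+1)}\rfloor$. Both tend to infinity. Compose $d$ copies of the algorithm for $(z,M)$, and extend the result to $n$ edges. By Lemma 6, its loss $\epsilon$ satisfies
$$\ln\frac1{1-\epsilon}\le\frac{(\kappa_M+o(1))d}{\ln z}+O(1/z)=\Big(\frac{\kappa_M}{\ln^2(M+1)}+o(1)\Big)\frac{\ln^2B}{\ln n}.$$
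Let $M\to\infty$ and use Lemma 2. ∎

**Proposition 2.** On a sparse instance, simulate the traveller on the released word and accept the rides that carry it. Each such ride leaves from the stop chosen after the previous release, or at the start. Sparsity gives the UAV time to get there. Once the simulation reaches $\Phi_B(0)$, the UAV takes its accepted rides and flies to the destination.

For arbitrary departures, let $\varphi_i(s)$ be $1/v$ plus the first departure time on edge $i$ at or after $s$. An offline journey flying at most $B$ gives an itinerary of cost at most $B$. Simulate the traveller, letting it fly to the end at time $\Phi_B(0)$. It flies at most $\epsilon n$ edges in expectation.

The UAV waits while it is ahead of the traveller, and takes the first departing truck when they share a stop. If the traveller flies to a stop that the UAV has not reached, a *chase* begins. The UAV finishes its current ride, and then flies until it is at a stop strictly ahead of the traveller or at the destination.

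Suppose the UAV flies $d$ edges during a chase and the traveller flies $F\ge1$. The traveller is carried over at most $1+dv/v_0$ edges in that time. Hence $d-1\le F+1+dv/v_0$, and so $d\le3Fv_0/(v_0-v)$. Summing over the chases gives the bound. Whether a ride is taken depends only on rides departing no later than it, so this can be decided at its release. ∎

## H Proof of Theorem 1

Part (a) follows from Theorem 2(a) and Theorem 3.

In part (b), Theorem 3 gives the upper bound on $\ln(1/\sigma)$. If $\ln B\le(\ln n)^{1/50}$, the lower bound follows from Theorem 2(a) and Lemma 2. Otherwise, apply Theorem 2(b) with $\theta=\ln B/(2\zeta\ln n)$. Its last term is $o(\theta\ln B)$, and letting $\varepsilon\to0$ gives the constant $1/(4\zeta)=3/(2\pi^2)$.

For part (c), note that $n^{-2}\le\sigma(n,B)\le1-1/n$. The left inequality comes from waiting at a uniformly random stop among $0,\dots,n-1$. Suppose the ratio of the two sides of (c) tends to zero or infinity along some sequence. Pass to a subsequence on which one of four cases holds: $n$ is constant; $B$ is constant and $n\to\infty$; the assumptions of (b) hold; or $\ln B/\ln n$ has a positive limit.

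The bounds just noted exclude the first case, and parts (a) and (b) exclude the next two. In the last case, $\ln(1/\sigma)\le2\ln n$, while Theorem 2(b) with a small fixed $\theta$ gives $\ln(1/\sigma)=\Omega(\ln n)$. This excludes it too.

All the algorithms used are timed-line algorithms. Propositions 1 and 2 therefore transfer the estimates to the UAV, for every $\Delta t\ge0$. ∎
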